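# Near-Optimal Agnostic Learning of Convex ReLU Networks with Arbitrary Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of a sum of $k$ arbitrarily biased ReLUs under Gaussian marginals and the squared loss. For one neuron, a constant-factor approximation is known. For several neurons, the known polynomial-time algorithms either exclude biases or have an exponent that depends on $k$.

We give a proper learner that reaches loss $O(k)\cdot\mathrm{OPT}+\varepsilon$ from $\tilde O(k^3d/\varepsilon)$ samples. For fixed $k$, its running time is nearly linear in the size of the sample. It needs no separation or conditioning assumption, and it also handles max-affine regression. A variant achieves the same factor for all convex Lipschitz functions of $k$ directions.

Two lower bounds show that little can be improved. The sample size is optimal in $d$ and $\varepsilon$ up to logarithms. Moreover, every statistical query algorithm whose complexity is a fixed polynomial in $d$ has approximation factor at least $k/\mathrm{polylog}(k)$, whatever its dependence on $k$ and $\varepsilon$.

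**Keywords:** agnostic learning, biased ReLU networks, max-affine regression, statistical queries

## 1 Introduction

Write $\sigma(t)=\max\{t,0\}$. We consider two basic families of convex networks on $\mathbb R^d$:

$$\mathcal S_k=\Big\{\sum_{i=1}^k\sigma(\langle w_i,x\rangle+b_i):\ \sum_i|w_i|\le W\Big\},\qquad \mathcal M_k=\Big\{\max_{i\le k}\,(\langle w_i,x\rangle+b_i):\ \max_i|w_i|\le W\Big\}.$$

The first consists of the one-hidden-layer networks with nonnegative output weights, and the second of the max-affine functions. The biases are unrestricted. The *rank* of a function is the dimension of the smallest subspace on which it depends, taken to be $1$ for constants.

The learner sees independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$. We assume nothing about the labels except $\mathbb E y^2<\infty$. For a class $\mathcal F$, put

$$L(h)=\mathbb E\,(y-h(x))^2,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}L(f).$$

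Guo and Vijayaraghavan [1] achieved loss $O(\mathrm{OPT})+\varepsilon$ for $\mathcal S_1$ in polynomial time, and Zarifis et al. [2] did so independently. Liu, Wang and Yan [3] recently gave an approximation scheme for every fixed architecture, but the degree of their polynomial depends on the architecture. Zheng [4] obtained a factor $\tilde O(k^3)$ in fully polynomial time for sums of ReLUs, provided that all biases vanish. This leaves the following question.

*Can a network of arbitrarily biased neurons be learned agnostically at essentially the cost of one neuron, and with what approximation factor?*

We answer it for convex networks.

**Theorem 1.1 (Algorithm).** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be $\mathcal S_k$ or $\mathcal M_k$, and let $0<\varepsilon\le W^2/2$. Algorithm 1 uses $N=\tilde O(k^3dW^2/\varepsilon)$ samples and $\tilde O(\mathrm{poly}(k)\,dN)+2^{\mathrm{poly}(k)}$ arithmetic operations. With probability at least $0.9$, it outputs $\hat h\in\mathcal F$ such that*

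$$L(\hat h)\ \le\ C\inf_{f\in\mathcal F}\mathrm{rank}(f)\,L(f)+\varepsilon\ \le\ Ck\cdot\mathrm{OPT}+\varepsilon .$$

Reading the sample already takes $dN$ operations. The neurons may be nearly parallel, of very different sizes, or active only far in the tails. For general $k$, we know of no earlier algorithm with this sample complexity even when $\mathrm{OPT}=0$.

The algorithm alternates two steps. The first runs a robust PCA on the inputs, weighted by the squared *positive part* of the current residual. The second refits the network inside the resulting subspace. The first step uses only convexity, so the method also covers unknown convex activations and unbounded width.

**Theorem 1.2 (All convex multi-index models).** *The loss guarantee of Theorem 1.1 also holds for the class of all convex $W$-Lipschitz functions of rank at most $k$. The learner uses $\tilde O(k^3dW^2/\varepsilon)+(kW^2/\varepsilon)^{O(k)}$ samples and time $\tilde O(d^2)\,(kW^2/\varepsilon)^{\mathrm{poly}(k)}$.*

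Next we show that the factor $k$ is inherent for statistical query (SQ) algorithms. Such an algorithm submits functions $q(x,y)\in[-1,1]$ and receives their expectations up to a tolerance.

**Theorem 1.3 (SQ lower bound).** *There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer, $k\ge C$, $d\ge k^C$ and $W=1$, and suppose that*

$$1\le\alpha\le k/(C\log k)^m .$$

*Any SQ algorithm that learns $\mathcal S_k$ or $\mathcal M_k$ to loss $\alpha\cdot\mathrm{OPT}+k^{-4}$ with probability $2/3$ needs more than $2^{d^{1/5}}$ queries or tolerance below $d^{-m/6}$. This holds even for improper learners.*

Thus an SQ algorithm with query count and inverse tolerance at most $F(k,1/\varepsilon)\,d^{c}$ has factor at least $k/(\log k)^{O(c)}$. No fixed polynomial in $d$ improves substantially on what Theorem 1.1 achieves with linearly many samples. A factor $k^{0.99}$ already requires exponent $\Omega(\log k/\log\log k)$, so the exponent in [3] must depend on the architecture. The hard networks have biases of order $-\sqrt{\log k}$, which is the regime of large negative bias identified in [1].

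**Proposition 1.4 (Sample lower bound).** *Let $W=1$, let $d$ be sufficiently large and $\varepsilon$ sufficiently small. Learning one ReLU to loss $\alpha\cdot\mathrm{OPT}+\varepsilon$ with probability $2/3$ requires $\Omega\big(d/(\varepsilon\log^2(\alpha/\varepsilon))\big)$ samples, for every $\alpha\ge1$.*

We do not treat negative output weights, and our running time is not polynomial in $k$. We have not optimized the absolute constants or the power of $k$ in the sample bound. Appendix A discusses further work and the origins of the tools we use.

## 2 Warm-up and preliminaries

### 2.1 Preliminaries

By scaling, assume $W=1$ and $\varepsilon\le1/2$. We write $|v|$ for the Euclidean norm, $\|u\|$ for the $L^2$ norm of a random variable, and $x_V$ for the projection of $x$ onto a subspace $V$. The variable $Z$ is standard normal with distribution function $\Phi$, and $\gamma$ is standard Gaussian measure. The notation $\tilde O$ hides powers of $\log(kd/\varepsilon)$.

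We use three standard facts.

* **Concentration.** If $u$ is $c$-Lipschitz, then $\mathrm{Var}\,u\le c^2$ and $\mathbb P(|u-\mathbb Eu|>t)\le2e^{-t^2/2c^2}$.
* **Smoothing.** Let $T_\rho u(\xi)=\mathbb E_{\xi'}u(\rho\xi+\sqrt{1-\rho^2}\,\xi')$. The Hermite expansion gives $\|T_\rho u\|^2\le\|u\|^2-(1-\rho^2)\mathrm{Var}\,u$.
* **Ehrhard's inequality [5].** For nonempty convex sets $A,A'$ and $\lambda\in[0,1]$, whenever the right side is defined,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')).$$

**Restricting to a subspace.** Let $\mathcal F_V$ consist of the members of $\mathcal F$ whose weights lie in $V$. The following observation is taken from [3].

**Lemma 2.1.** *For every $f\in\mathcal F$ there is $g^*\in\mathcal F_V$ with $\|g^*-f\|^2\le2\,\mathbb E\,\mathrm{Var}(f\mid x_V)$.*

*Proof.* For $\xi\in V^\perp$, the function $g_\xi(x)=f(x_V+\xi)$ belongs to $\mathcal F_V$, because the biases absorb $\xi$. For standard Gaussian $\xi$, the mean of $\|g_\xi-f\|^2$ is $2\,\mathbb E\,\mathrm{Var}(f\mid x_V)$. ∎

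### 2.2 Challenges with several biased neurons

We do not try to recover individual neurons, since very different parameters can give almost the same function. We keep a hypothesis $h$ with $\|f-h\|\le r$ and try to halve $r$. By Lemma 2.1, we need a small subspace $V$ with $\mathbb E\,\mathrm{Var}(f\mid x_V)\ll r^2$.

**Cancellation.** Let $\xi$ denote the coordinates that $h$ ignores. A natural statistic is

$$\mathbb E\big[(f-h)^2(\xi\xi^\top-I)\big]=2\,\mathbb E\big[\nabla_\xi f\,\nabla_\xi f^\top+(f-h)\nabla^2_\xi f\big].$$

The two terms can cancel. For example, the matrix vanishes when $f=|\xi_1|$ and $h=\sqrt{\pi/2}$. We therefore replace $f-h$ by $D=\sigma(f-h)$. This function is nonnegative and convex in $\xi$, so both terms become positive semidefinite at every point. A single matrix then collects the signal from all regions and all scales.

**Noise in the tails.** Noise placed far from the origin can create large spurious eigenvalues. Conversely, a neuron with very negative bias produces a large genuine eigenvalue, and the noise may erase it cheaply. Matrix perturbation bounds therefore lose powers of $\log(1/\varepsilon)$ in the approximation factor.

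We avoid approximating the clean matrix. Instead we prove that small *observed* moments certify small variance (Lemma 3.4). A separate filter limits the number of large eigenvalues.

## 3 Algorithmic results

Put $\eta=10^{-3}$, and let $\beta\le\eta$ be a positive absolute constant, fixed in Section 3.1.2. By concentration we can choose $1\le B=O(\sqrt{\log(k/\varepsilon)})$ such that every $2$-Lipschitz $u$ with $\|u\|\le10$ satisfies

$$\mathbb E\big[u^4\,\mathbf 1\{|u|>B\}\big]\le10^{-8}\beta^2\varepsilon/k. \tag{1}$$

> **Algorithm 1.**
>
> **Input:** sample access, $k$ and $\varepsilon$.
>
> 1. Let $h_0$ be the constant function in $\mathcal F$ nearest to the median of $O(1)$ labels. Put $r_t=5\cdot2^{-t}$, and let $T$ be the first index with $r_T\le\sqrt\varepsilon/100$.
> 2. For $t=0,\dots,T-1$, put $h=h_t$ and $r=r_t$, and let $e$ be the residual $y-h(x)$ clipped to $[-B,B]$.
>    * (a) *Rectified PCA* (Section 3.1): compute a subspace $U$ from the weights $\sigma(e)^2$.
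>    * (b) *Refitting* (Section 3.2): let $V$ be the span of $U$ and the weights of $h$, and fit $h_{t+1}\in\mathcal F_V$.
>
> **Output:** $h_T$.

Every step draws fresh samples. Put $\delta=1/(100T)$. A round makes progress under the following assumption.

**Assumption 3.1.** The function $f\in\mathcal F$ has rank $K\le k$, and

$$\|f-h\|\le r,\qquad\|e-(f-h)\|\le\beta r/\sqrt K.$$

**Theorem 3.2.** *Rectified PCA always uses $\tilde O(k^3d/r^2)$ samples and $\tilde O(\mathrm{poly}(k)\,d^2/r^2)$ operations, and it returns a subspace of dimension $O(k^3)$. Under Assumption 3.1, with probability $1-\delta$,*

$$\mathbb E\,\mathrm{Var}(f\mid x_V)\le\eta^2r^2/2. \tag{2}$$

**Theorem 3.3.** *Refitting uses $\tilde O(k^2d/r^2)$ samples and $\tilde O(\mathrm{poly}(k)\,d/r^2)+(k\log(2/\varepsilon))^{\mathrm{poly}(k)}$ operations. With probability $1-\delta$, its output $g$ satisfies $\|g-h\|\le9r$. On the same event, if Assumption 3.1 and (2) hold, then $\|g-f\|\le r/2$.*

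The first guarantee of Theorem 3.3 ensures that the rounds run after the noise level is reached do little harm. Appendix D deduces Theorems 1.1 and 1.2.

### 3.1 Rectified PCA

#### 3.1.1 Key lemmas

The first lemma is the source of the approximation factor.

**Lemma 3.4.** *Let $\xi\sim\mathcal N(0,I_n)$ with $n\le K$, and let $D=D(\xi)$ be nonnegative, convex and Lipschitz. Let $Y$ be any bounded random variable on the same probability space. For $0<\beta\le1/2$,*

$$\mathrm{Var}\,D\ \le\ \mathbb E\big[Y^2(|\xi|^2-n)\big]+2\beta\,\mathbb ED^2+\frac{4K}{\beta}\,\mathbb E(Y-D)^2 .$$

*Proof.* Put $a=\beta/K$ and $s=a(|\xi|^2-n)$, so $s\ge-1/2$. Minimizing a quadratic in $Y$ gives the pointwise bound

$$sY^2+4(Y-D)^2\ \ge\ \frac{4s}{4+s}D^2\ \ge\ (1-e^{-s})D^2. \tag{3}$$

The second inequality says that $(4+s)e^{-s}\ge4-3s$. It holds because the left side is convex on $[-2,\infty)$ and the right side is its tangent at $0$.

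Let $\rho^2=1/(1+2a)$. Multiplying by $e^{-s}$ shrinks the Gaussian:

$$\mathbb E[e^{-s}D^2]=e^{an}(1+2a)^{-n/2}\,\mathbb E\,D(\rho\xi)^2 .$$

The prefactor is at most $e^{na^2}\le1+2\beta a$. Jensen's inequality gives $0\le D(\rho\xi)\le T_\rho D(\xi)$, and we have $1-\rho^2\ge a$. The smoothing bound now yields

$$\mathbb E[e^{-s}D^2]\le(1+2\beta a)\big(\mathbb ED^2-a\,\mathrm{Var}\,D\big)\le(1+2\beta a)\,\mathbb ED^2-a\,\mathrm{Var}\,D .$$

Take expectations in (3) and divide by $a$. ∎

The second lemma shows that discarding the negative part of the residual loses little.

**Lemma 3.5.** *Let $F$ be a convex Lipschitz function of a standard Gaussian vector. Let $t\in\mathbb R$, $s>0$ and $v_s=\mathrm{Var}\,\sigma(Z-s)$. Then*

$$\mathrm{Var}\,F\le\frac4{s^2}\,\mathbb E(F-t)^2+\Big(2+\frac2{v_s}\Big)\mathrm{Var}\,\sigma(F-t).$$

*Proof.* Let $\psi(z)=\inf\{u:\mathbb P(F\le u)\ge\Phi(z)\}$. Then $\psi$ is nondecreasing and $\psi(Z)$ has the law of $F$. Ehrhard's inequality, applied to the sublevel sets of $F$, shows that $\psi$ is convex. Put $D=\sigma(\psi-t)$ and $G=\sigma(t-\psi)$, so that $\mathrm{Var}\,F\le2\,\mathrm{Var}\,D+2\,\mathrm{Var}\,G$.

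Suppose first that $\psi(s)\ge t$, and let $c$ be the right derivative of $\psi$ at $s$. Then $G$ is $c$-Lipschitz, so $\mathrm{Var}\,G\le c^2$. Also

$$|D(z)-D(z')|\ge c\,|\sigma(z-s)-\sigma(z'-s)|$$

for all $z,z'$, so $\mathrm{Var}\,D\ge c^2v_s$. Hence $\mathrm{Var}\,G\le\mathrm{Var}\,D/v_s$.

Suppose instead that $\psi(s)<t$. Then $G$ is nonnegative and nonincreasing on $\mathbb R$, and concave on $(-\infty,s]$. This implies $|G(z)-G(0)|\le G(0)|z|/s$ for all $z$. Since $G\ge G(0)$ on the negative half-line,

$$\mathrm{Var}\,G\le G(0)^2/s^2\le2\,\mathbb EG^2/s^2\le2\,\mathbb E(F-t)^2/s^2.\qquad∎$$

#### 3.1.2 Filtering and showing progress

Put $Y=\sigma(e)$ and

$$\theta=\beta r^2/k,\qquad\tau=\beta/(8k),\qquad \ell=\lceil128k^3/\beta^4\rceil .$$

Choose $H=O(\ell\log(k/\varepsilon))$ so that $B^2\,\mathbb E\,\sigma(\chi^2_\ell-H)\le\theta/2$. The procedure keeps a weight function $\omega(x)\in[0,1]$, initially equal to $1$, and repeats the following pass.

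1. From fresh samples, estimate $\mu=\mathbb E[\omega Y^2]$ and $M=\mathbb E[\omega Y^2xx^\top]$ by the empirical means $\hat\mu$ and $\hat M$. Put $\lambda=\hat\mu+2\theta$.
2. For $j=1,\dots,\ell$, let $U=\mathrm{span}\{u_i,\hat Mu_i:i<j\}$. Use the power method to find a unit vector $u_j\perp U$ that maximizes $\lambda_j=u_j^\top\hat Mu_j$ up to a factor $1-\beta/(10k)$. If $U=\mathbb R^d$ or $\lambda_j<\lambda$, **return** $U$.
3. Let $A$ be the $\ell\times d$ matrix with rows $\sqrt{\lambda/\lambda_j}\,u_j^\top$. Define
$$\phi(x)=\min\big\{\sigma\big(|Ax|^2-(1+\tau)\ell\big),\,H\big\},$$
and replace $\omega$ by $\omega\cdot(1-\phi/H)$.

If more than $8kH/(\beta\ell)=\tilde O(k)$ passes are completed, the procedure returns $\{0\}$.

*Proof of Theorem 3.2.* The returned dimension is at most $2\ell$. Appendix B verifies the costs. It also shows that, under Assumption 3.1 and with probability $1-\delta$, every power iteration succeeds and every pass has

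$$|\hat\mu-\mu|\le\theta/4,\qquad\|\hat M-M\|_{\rm op}\le\theta/4. \tag{4}$$

Condition on this event. Put $D=\sigma(f-h)$. Then $\|D\|\le r$, $\|Y-D\|\le\beta r/\sqrt K$ and $\|Y\|\le2r$. In particular $\mu\le4r^2$ and $\lambda\le5r^2$.

**Each completed pass removes mass.** The vectors $u_j$ are orthonormal and $\hat M$-orthogonal. Hence $\|A\|_{\rm op}\le1$ and $A\hat MA^\top=\lambda I_\ell$. By (4),

$$\mathbb E[\omega Y^2|Ax|^2]\ge\ell(\mu+3\theta/2).$$

We have $\tau\mu\le\theta/2$, and truncation at $H$ costs at most $\theta/2$. Therefore

$$\mathbb E[\omega Y^2\phi]\ge\ell\theta/2. \tag{5}$$

So $\mu$ falls by at least $\ell\theta/(2H)$ in each completed pass, and the limit on the number of passes is not exceeded.

**Little of the removed mass is signal.** Put $D_0=\min\{Y,D\}$. The function $D$ depends only on a subspace $S$ of dimension at most $2k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\ell$ onto $AS$. Then

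$$\phi(x)\le|\Pi Ax|^2+\sigma\big(|(I-\Pi)Ax|^2-(1+\tau)\ell\big).$$

For the first term,

$$\mathbb E[\omega D_0^2|\Pi Ax|^2]\le\mathrm{tr}(\Pi AMA^\top)\le2k(\lambda+\theta/4)\le12kr^2 .$$

For the second, the Gaussian vector $(I-\Pi)Ax$ is independent of $x_S$ and has covariance at most $I_\ell$. Using $D_0\le D$ and $\sigma(a-t)\le a^2/(4t)$, we bound its contribution by

$$r^2\,\mathbb E\,\sigma(\chi_\ell^2-\ell-\tau\ell)\le r^2/(2\tau)=4kr^2/\beta .$$

Together with (5), these bounds give

$$\mathbb E[\omega D_0^2\phi]\le\frac{16kr^2}{\beta}\le\frac{\beta^2}{4k}\,\mathbb E[\omega Y^2\phi].$$

Divide by $H$ and sum over the passes. The final weight satisfies

$$\mathbb E[(1-\omega)D_0^2]\le\frac{\beta^2}{4k}\,\mathbb EY^2\le\frac{\beta^2r^2}{k}.$$

Put $Y'=\sqrt\omega\,Y$. Considering $Y\le D$ and $Y>D$ separately gives $|Y'-D|\le|Y-D|+(1-\sqrt\omega)D_0$. Since $(1-\sqrt\omega)^2\le1-\omega$, we obtain

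$$\|Y'-D\|\le2\beta r/\sqrt K. \tag{6}$$

**Stopping certifies small variance.** At termination, every unit vector $u\perp U$ has $u^\top\hat Mu\le\lambda+\theta$. By (4),

$$\mathbb E\big[Y'^2(\langle u,x\rangle^2-1)\big]\le4\theta. \tag{7}$$

Project the subspace on which $f$ depends onto $V^\perp$. Let $\xi\in\mathbb R^n$ be the coordinates of $x$ in an orthonormal basis of this projection, so $n\le K$. Given $x_V$, the hypothesis $h$ is constant and $D$ is a nonnegative convex function of $\xi$.

Apply Lemma 3.4 conditionally on $x_V$, with $Y'$ in place of $Y$, and then average. By (6) and (7),

$$\mathbb E\,\mathrm{Var}(D\mid x_V)\le4\theta n+2\beta r^2+16\beta r^2\le22\beta r^2 .$$

Now apply Lemma 3.5 conditionally on $x_V$, with $t=h(x)$ and $s=4/\eta$:

$$\mathbb E\,\mathrm{Var}(f\mid x_V)\le\eta^2r^2/4+22\beta\,(2+2/v_s)\,r^2 .$$

We fix $\beta$ so that the last term is at most $\eta^2r^2/4$. This proves (2). ∎

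### 3.2 Refitting

Exhaustive search over $\mathcal F_V$ would cost $(1/\varepsilon)^{\mathrm{poly}(k)}$. Convexity lets us replace the sample by polylogarithmically many points.

Identify $V$ with $\mathbb R^m$, where we may assume $1\le m\le\min\{d,O(k^3)\}$. Draw $N=k^2m\,\mathrm{polylog}(k/\varepsilon)/r^2$ samples, and record $z_i=(x_i)_V$ and the clipped residuals $e_i$. Write $\|\cdot\|_N$ for the empirical $L^2$ norm. The next two lemmas are proved in Appendix C.

**Lemma 3.6.** *With probability $1-\delta/3$, all $g,g'\in\mathcal F_V$ satisfy $\|g-g'\|\le\max\{2\|g-g'\|_N,\ r/5\}$.*

**Lemma 3.7.** *In time $\tilde O(\mathrm{poly}(k)N)$ one can assign representatives $\bar z_i$ to the points $z_i$, with at most $(k\log(2/\varepsilon))^{\mathrm{poly}(k)}$ distinct values, so that the following holds with probability $1-\delta/3$. For every $g\in\mathcal F_V$, the function $u=g-h$ and the vector $\bar u=(u(\bar z_i))_i$ satisfy*

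$$\|u-\bar u\|_N\le\eta\|u\|.$$

If $\|e\|_N>2r$, the procedure returns $h$. Otherwise it returns a function $g\in\mathcal F_V$ that minimizes $\|\bar u-e\|_N$ up to an additive $\eta r$. This is a weighted least-squares problem on the distinct representatives. Appendix C solves it within the stated time.

*Proof of Theorem 3.3.* The first guarantee is trivial if the procedure returns $h$. Otherwise, since $h$ is feasible, $\|\bar u\|_N\le2\|e\|_N+\eta r\le(4+\eta)r$. The two lemmas give

$$\|u\|\le\max\{2(4+\eta)r+2\eta\|u\|,\ r/5\},$$

and hence $\|u\|\le9r$.

Now suppose that Assumption 3.1 and (2) hold. Lemma 2.1 provides $g^*\in\mathcal F_V$ with $\|g^*-f\|\le\eta r$. The function $u^*=g^*-h$ then satisfies $\|u^*\|\le2r$ and $\|u^*-e\|\le2\eta r$.

By (1), both $e$ and $u^*-e$ have fourth moment $O(B^2r^2)$. Chebyshev's inequality therefore gives $\|e\|_N\le2r$ and $\|u^*-e\|_N\le3\eta r$ with probability $1-\delta/3$. Using Lemma 3.7 and the near-optimality of $g$, we obtain in turn

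$$\|\bar u^*-e\|_N\le5\eta r,\qquad\|\bar u-e\|_N\le6\eta r,\qquad\|u-e\|_N\le15\eta r .$$

Thus $\|g-g^*\|_N\le18\eta r$. Lemma 3.6 gives $\|g-g^*\|\le r/5$, so $\|g-f\|\le r/2$. ∎

## 4 Lower bound for SQ algorithms

We construct labels that are close to a network but reveal nothing through moments of degree at most $m$. The labels round the network's output to a fine grid. At each level of the grid, we bias the rounding so as to cancel the moments of the corresponding superlevel set.

Put $n=k-1$ and $\xi\sim\mathcal N(0,I_n)$. Define $b$ by $\mathbb P(Z\ge b)=n^{-2}$, so $b^2=\Theta(\log k)$. The hypothesis on $\alpha$ implies $m\le b^2$. Let

$$X=\max_i\xi_i,\qquad f_{\max}=\sigma(X-b),\qquad f_{\rm sum}=\sum_i\sigma(\xi_i-b).$$

Let $\mathcal P$ be the set of polynomials $p(\xi)$ of degree at most $m$ with $\mathbb Ep=0$ and $\mathbb Ep^2=1$. Conditioning on a large value of $X$ essentially changes one random coordinate, which such polynomials hardly notice. Appendix E makes this precise.

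**Lemma 4.1.** *Let $\kappa=(C_1b)^m/\sqrt n$ for a sufficiently large absolute constant $C_1$. Let $I$ be an interval of positive length in $[b,3b]$, or a ray $[t,\infty)$ with $t\in[b,3b]$. For every $p\in\mathcal P$,*

$$\big|\mathbb E[p\mid X\in I]\big|\le\kappa,\qquad\mathbb E[\sigma(p)\mid X\in I]\ge3^{-m}/2-\kappa .$$

The density of $X$ at $s$ is $n\Phi'(s)\Phi(s)^{n-1}$, and its upper tail is at most $n\Phi'(s)/s$. So its hazard rate on $[b,\infty)$ is at least $b/2$, which gives

$$\mathbb P(X\ge t+a)\le e^{-ab/2}\,\mathbb P(X\ge t)\qquad(t\ge b,\ a\ge0). \tag{8}$$

Put $\Delta=8\cdot3^m\kappa/b$, $J=\lceil b/\Delta\rceil$ and $t_j=b+j\Delta$. For an absolute constant $C_2$,

$$1/n\le(b\Delta)^2\le(C_2\log k)^m/k. \tag{9}$$

When the constant $C$ in Theorem 1.3 is large, it follows that $b\Delta\le1/2$, $\kappa\le3^{-m}/16$ and $J+1\le k$.

**Lemma 4.2.** *There is a label $y\in\{0,\Delta,\dots,J\Delta\}$ with the following properties.*

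1. *$\mathbb E[p(\xi)\mid y]=0$ for every $p\in\mathcal P$.*
2. *$\mathrm{Var}\,y=\Omega(1/(b^2n))$.*
3. *Both $L(f_{\max})$ and $L(f_{\rm sum})$ are $O((b\Delta)^2)\,\mathrm{Var}\,y$.*

*Proof.* Fix $0\le j<J$, and put $A_j=\{t_j\le X<t_{j+1}\}$. We claim that some function $a_j:A_j\to[0,1]$ makes

$$q_j=\mathbf 1\{X\ge t_{j+1}\}+a_j\mathbf 1_{A_j}$$

orthogonal to $\mathcal P$.

As $a_j$ varies, the Hermite coefficients of $q_j$ in degrees $1,\dots,m$ range over a compact convex set. If this set misses the origin, then some $p\in\mathcal P$ has $\mathbb E[q_jp]<0$ for every $a_j$. Take $a_j=\mathbf 1\{p>0\}$. By (8), $\mathbb P(A_j)\ge(b\Delta/2)\,\mathbb P(X\ge t_{j+1})$. Lemma 4.1 then gives

$$\mathbb E[q_jp]\ge\mathbb P(X\ge t_{j+1})\Big(-\kappa+\frac{b\Delta}2\cdot\frac{3^{-m}}4\Big)=0 .$$

This contradiction proves the claim.

Set $y=0$ if $X<b$, and $y=J\Delta$ if $X\ge t_J$. On $A_j$, set $y=(j+1)\Delta$ with probability $a_j(\xi)$ and $y=j\Delta$ otherwise. Then $\mathbb P(y\ge(j+1)\Delta\mid\xi)=q_j(\xi)$, and taking differences proves the first property.

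The label is zero with probability at least $1/2$. The event $X\ge b+1/b$ has probability $\Omega(1/n)$, and on it $y\ge1/(2b)$. This proves the second property.

For the third, we use (8), $\mathbb P(X\ge b)\le1/n$ and $e^{-b^2/2}\le1/n$ to get

$$L(f_{\max})\le\frac{\Delta^2}n+\mathbb E\,\sigma(X-2b)^2\le\frac{\Delta^2}n+\frac8{b^2n^2}.$$

Moreover,

$$(f_{\rm sum}-f_{\max})^2\le f_{\rm sum}(f_{\rm sum}-f_{\max})\le\sum_{i\ne l}\sigma(\xi_i-b)\,\sigma(\xi_l-b).$$

The right side has mean at most $1/(b^2n^2)$, because $\mathbb E\,\sigma(Z-b)\le1/(bn^2)$. By (9), both losses are $O(\Delta^2/n)$. The second property now gives the third. ∎

So each of the two networks improves on the best constant predictor by a factor $k/(O(\log k))^m$. Hiding $\xi$ in a random subspace of $\mathbb R^d$ prevents an SQ algorithm from improving on that predictor by even a factor of two. Appendix E gives this standard last step.

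## References

1. A. Guo and A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. COLT 2025. arXiv:2411.14349.
2. N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. COLT 2025.
3. Z. Liu, Z. Wang and Y. Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
4. Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
5. A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.
6. P. Wang, N. Zarifis, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
7. I. Diakonikolas, D. Kane and M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130.
8. I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.
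9. I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
10. A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. IEEE Trans. Inf. Theory, 2022.
11. I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
12. I. Diakonikolas, G. Iakovidis, D. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
13. K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. JASA, 1992.
14. S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS 2010.
15. S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
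16. I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS 2021.
17. G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.
18. D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.
19. D. Hsu, C. Sanford, R. Servedio and E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. COLT 2022.
20. I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
22. Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
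23. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

## A Related works

**Single neurons.** Besides their algorithm, Guo and Vijayaraghavan [1] prove that correlational queries cannot achieve a constant factor efficiently. A nonlinear use of the labels, such as ours, is therefore necessary. Constant factors are also known for monotone activations, both known [2] and unknown [6]. Diakonikolas, Kane and Ma [7] study one biased ReLU when labels can be queried.

**Networks and multi-index models.** For positive networks without biases and without adversarial noise, [8] combines PCA with a low-dimensional search, and [4, 9] achieve fully polynomial time. The max-affine guarantees of [10] concern random noise and depend on the geometry of the pieces.

The general robust learners of [11, 12] have complexity exponential in $\mathrm{poly}(k/\varepsilon)$. In particular, [11] obtains error $k\cdot\tilde O(\mathrm{OPT})+\varepsilon$ for intersections of halfspaces.

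The closest work is [3]. It allows signed and deep networks and factors arbitrarily near $1$, with an exponent that depends on the architecture. It already weights moments by squared residuals and refits on candidate subspaces.

**Techniques.** PCA weighted by a function of the label goes back at least to [13]. It is used for convex concepts in [14], with residual thresholds in [15], and as a warm start in [1]. Our filter adapts the subspace-isotropic filtering of [16]. The representation $\psi(Z)$ in Lemma 3.5 is a standard consequence of Ehrhard's inequality; see [17]. The bodies in Lemma 3.7 are Macbeath regions.

The lower bound builds on the approximate resilience of tribes [18] and of the Gaussian cube [19], and on the subspace embedding of [20]. Our level-by-level rounding makes the cost of cancelling the moments quadratic in their size, which gives the nearly linear factor.

## B Omitted proofs from rectified PCA

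Fix a pass and condition on the earlier samples, so that $\omega$ is fixed. Under Assumption 3.1 we have $\|Y\|\le2r$. We always have $0\le Y\le B$ and $r\ge\sqrt\varepsilon/100$.

Let $\Lambda$ be a sufficiently large constant times $\log(kd/\varepsilon)$. Restricting to $|x|^2\le d\Lambda$ changes $M$ by at most $\theta/8$. With probability $1-\delta/3$, it removes no sample in any pass.

After this restriction, the positive semidefinite matrix $\omega Y^2xx^\top$ has norm at most $B^2d\Lambda$. Its mean has norm at most

$$4r^2\Lambda+B^2\,\mathbb E[Z^2\mathbf 1\{Z^2>\Lambda\}]\le5r^2\Lambda .$$

Hence its second moment has norm $\tilde O(dr^2)$. The matrix Bernstein inequality [21] and its scalar version give (4) with

$$\tilde O(dr^2/\theta^2+d/\theta)=\tilde O(k^2d/r^2)$$

samples per pass. There are $\tilde O(k)$ passes, and a union bound over them costs only a logarithmic factor.

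We never form $\hat M$ explicitly, since multiplying it by a vector costs $O(d)$ per sample. From a random start, the power method reaches relative error $\beta/(10k)$ in the top Rayleigh quotient after $\tilde O(k)$ products, with the required probability and without any spectral gap. Evaluating $\omega$ and $h$ costs $\tilde O(\mathrm{poly}(k)\,d)$ per sample. This gives the stated running time.

## C Omitted proofs from refitting

*Proof of Lemma 3.6.* We use the following relative deviation bound [22]. Let a class of $[0,1]$-valued functions have pseudo-dimension $p$, and let $0<\nu\le1/2$. With $O(\nu^{-1}(p\log(1/\nu)+\log(1/\delta)))$ samples, with probability $1-\delta/3$, every member with mean at least $\nu$ has empirical mean at least half its mean.

Apply this to the functions $\min\{1,a^2(g-g')^2/B^2\}$, where $a\in[0,1]$ and $g,g'\in\mathcal F_V$. Comparing such a function with a threshold is a Boolean formula in $2^{O(k)}$ polynomial inequalities, each of degree at most four in $O(km)$ parameters. By [23], $p=O(k^2m)$. Take $\nu=r^2/(30B^2)$.

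If $\|g-g'\|>r/5$, choose $a$ so that $u=a(g-g')$ has norm $r/5$. The function $u$ is $2$-Lipschitz, so (1) gives $\mathbb E\min\{u^2,B^2\}\ge0.9\|u\|^2$. Hence $\|u\|_N^2\ge\|u\|^2/4$. Dividing by $a^2$ completes the proof. ∎

*Proof of Lemma 3.7.* There are $p\le k^2$ affine functions $\ell_1,\dots,\ell_p$ with unit gradients such that $h$ is affine on each cell of their hyperplane arrangement. Put $\delta_1=\delta/(12k^2N)$, and take $1\le R=O(\sqrt{m\log(N/\delta)})$ sufficiently large. Call $z$ *regular* if $|z|\le R$ and $|\ell_j(z)|\ge\delta_1$ for all $j$.

With probability $1-\delta/6$, all samples are regular. If some sample is not, we give all samples the same representative.

**A local bound.** For regular $z$, define the symmetric convex body

$$\mathcal B_z=\{v:\ |v|\le1/R,\ \ |\langle\nabla\ell_j,v\rangle|\le|\ell_j(z)|\text{ for all }j\}.$$

The function $h$ is affine on $z+\mathcal B_z$, so $u=g-h$ is convex there. Let $a$ be the Lebesgue average of $|u|$ over this body.

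For $z'\in z+\mathcal B_z/2$, averaging over $z'+\mathcal B_z/2$ gives $u(z')\le2^ma$. Averaging the inequality $u(z)\ge2u(z+v/2)-u(z+v)$ over $v\in\mathcal B_z$ gives $u(z)\ge-(2^{m+1}+1)a$.

Let $\zeta\le1/2$ and $v\in\zeta\mathcal B_z$. By convexity,

$$u(z\pm v)-u(z)\le2\zeta\big(u(z\pm v/(2\zeta))-u(z)\big)\le2^{m+3}\zeta a .$$

Also $u(z+v)-u(z)\ge u(z)-u(z-v)$, so the same bound holds in absolute value. The Gaussian density varies by a factor at most $e^3$ on $z+\mathcal B_z$. Therefore

$$|u(z+v)-u(z)|^2\le\frac{e^3\,4^{m+3}\,\zeta^2\,\|u\|^2}{\gamma(z+\mathcal B_z)}. \tag{10}$$

**The representatives.** For $\zeta\in(0,1]$, partition the regular points into *$\zeta$-cells* according to the values of

$$\lfloor z_lR\sqrt m/\zeta\rfloor\quad(l\le m),\qquad\mathrm{sign}\,\ell_j(z)\ \text{ and }\ \lfloor\log_{1+\zeta}|\ell_j(z)|\rfloor\quad(j\le p),$$

where $z_l$ denotes the $l$th coordinate. Two points $z,z'$ in one cell satisfy $z'-z\in\zeta\mathcal B_z$. The number of cells is

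$$n(\zeta)\le O(R^2\sqrt m/\zeta)^m\cdot O(\log(R/\delta_1)/\zeta)^p .$$

The body $z+\mathcal B_z$ contains the $1$-cell of $z$. Summing over the $1$-cells gives

$$\mathbb E\big[\mathbf 1\{z\text{ regular}\}/\gamma(z+\mathcal B_z)\big]\le n(1).$$

By Markov's inequality, the corresponding empirical mean is at most $6n(1)/\delta$ with probability $1-\delta/6$.

Choose $\zeta$ so that $6e^3\,4^{m+3}\zeta^2n(1)/\delta=\eta^2$, and let $\bar z_i$ be the first sample in the $\zeta$-cell of $z_i$. Averaging (10) over the sample proves the inequality for all $g$ at once. Finally, $n(\zeta)\le(k\log(2/\varepsilon))^{\mathrm{poly}(k)}$. ∎

**Solving the least-squares problem.** Suppose there are $n_0$ distinct representatives. The sign patterns of an affine function on them can be listed in time $(n_0+1)^{O(m)}$. For $\mathcal S_k$, we enumerate one pattern for each neuron. For $\mathcal M_k$, we enumerate one for each difference of two pieces.

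Once the patterns are fixed, the fitted values are linear in the parameters. What remains is a convex quadratic objective with linear and norm constraints.

The biases can be confined to intervals of length $\mathrm{poly}(k/\varepsilon)$ around zero or around a target value. To see this, discard the unused neurons or pieces. For $\mathcal S_k$, also move the excess bias of all always-active neurons onto one of them. The ellipsoid method then reaches the required accuracy in time $\mathrm{poly}(n_0,k,\log(1/\varepsilon))$ per program. The total time is $(k\log(2/\varepsilon))^{\mathrm{poly}(k)}$.

## D Putting things together

*Proof of Theorem 1.1.* Fix $f\in\mathcal F$ of rank $K$. With probability $0.99$, the sample median $y_0$ satisfies $\mathbb P(y\ge y_0)\ge1/4$ and $\mathbb P(y\le y_0)\ge1/4$. Since $\mathrm{Var}f\le1$, this implies

$$|y_0-\mathbb Ef|\le2\|y-\mathbb Ef\|\le2+2\sqrt{L(f)}.$$

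The constant $\mathbb Ef$ belongs to $\mathcal F$, and the constants in $\mathcal F$ form an interval. Hence $\|h_0-f\|\le3+2\sqrt{L(f)}$.

Condition also on the success of all calls to the two subroutines. The total failure probability is at most $0.01+2T\delta<0.1$.

Let $t^*$ be the first $t<T$ with $L(f)>\beta^2r_t^2/(4K)$, or put $t^*=T$ if there is none. If $t^*>0$, then $L(f)\le1$ and so $\|h_0-f\|\le r_0$.

Suppose that $t<t^*$ and $\|h_t-f\|\le r_t$. Clipping is a contraction, so (1) gives

$$\|e-(f-h_t)\|\le\sqrt{L(f)}+\frac{\beta r_t}{2\sqrt k}\le\frac{\beta r_t}{\sqrt K}.$$

Thus Assumption 3.1 holds, and Theorems 3.2 and 3.3 give $\|h_{t+1}-f\|\le r_{t+1}$. By induction, and including the case $t^*=0$,

$$\|h_{t^*}-f\|\le r_{t^*}+2\sqrt{L(f)}.$$

The remaining rounds move the hypothesis by at most $\sum_{t\ge t^*}9r_t\le18r_{t^*}$. Therefore

$$\sqrt{L(h_T)}\le19r_{t^*}+3\sqrt{L(f)},\qquad r_{t^*}^2\le\max\{10^{-4}\varepsilon,\ 4KL(f)/\beta^2\}.$$

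It follows that $L(h_T)\le CK\,L(f)+\varepsilon/2$. Choosing $f$ close enough to the infimum proves the loss bound.

The costs are dominated by those of the last round, up to a factor $T$. For the running time, note that $(k\log(2/\varepsilon))^{\mathrm{poly}(k)}\le2^{\mathrm{poly}(k)}+1/\varepsilon$. ∎

*Proof of Theorem 1.2.* Lemma 2.1 holds for this class, with $\mathcal F_V$ the members that depend only on $x_V$. The proof of (2) used only that $f$ is convex and Lipschitz and that $f$ and $h$ have rank at most $k$. So only the refitting step changes.

Draw $N=(k/\varepsilon)^{O(k)}$ samples, and return $h$ if $\|e\|_N>2r$. Otherwise take an $\eta r$-net, in Frobenius norm, of the $\min\{k,m\}\times m$ matrices $P$ with orthonormal rows. For each $P$, minimize $\|G(Pz)-h-e\|_N$ up to $\eta r$ over convex $1$-Lipschitz functions $G$. This is a convex program in the values and subgradients of $G$ at the sample points, and its solution extends as a maximum of affine functions. Return the candidate with the smallest objective, counting $h$ as a candidate.

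Lemma 3.6 remains true. Indeed, its normalized differences $u$ are $2$-Lipschitz functions of at most $2k$ directions, with $\|u\|\le1$. Take a ball of radius $O(\sqrt{m\log(k/\varepsilon)})$ whose complement has measure much smaller than $r^2/B^2$. On this ball, these functions have a uniform cover at scale $r^2/(10^4B)$ with log-cardinality $(k/\varepsilon)^{O(k)}$. Hoeffding's inequality and a union bound then replace the relative deviation bound.

The returned function $g$ has $\|g-h\|_N\le4r$, so $\|g-h\|\le9r$. Under Assumption 3.1 and (2), rounding the directions of $g^*$ to the net gives a feasible $g^{**}$ with $\|g^{**}-f\|\le2\eta r$. As before, Chebyshev's inequality gives $\|e\|_N\le2r$ and $\|g^{**}-h-e\|_N\le4\eta r$. Thus $\|g-g^{**}\|_N\le9\eta r$, and so $\|g-f\|\le r/2$.

The proof of Theorem 1.1 now applies unchanged. The net has size $(k/\varepsilon)^{\mathrm{poly}(k)}$, and a hypothesis can be evaluated in time $O(kd)+(k/\varepsilon)^{O(k)}$. This gives the stated costs. ∎

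## E Omitted proofs from the lower bounds

*Proof of Lemma 4.1.* Let $H_j$ be the orthonormal Hermite polynomials. The identity $H_j(s)=\mathbb E(s+\mathrm iZ)^j/\sqrt{j!}$ gives $|H_j(s)|\le(4s)^j$ for $s\ge1$.

For each coordinate $i$, write $p=\sum_{j=0}^mH_j(\xi_i)\,p_{ij}$, where $p_{ij}$ does not involve $\xi_i$. A Hermite monomial of degree at most $m$ involves at most $m$ coordinates, so $\sum_i\sum_{j\ge1}\|p_{ij}\|^2\le m$.

Obtain $\xi'$ from $\xi$ by setting a uniformly random coordinate equal to $s\ge b$. By Cauchy–Schwarz,

$$\mathbb E\big(p(\xi')-p(\xi)\big)^2\le\frac mn\sum_{j=1}^m\big(H_j(s)^2+1\big)\le\frac{(O(s))^{2m}}n .$$

The law of $\xi$ given $X=s$ is the law of $\xi'$ given that its other coordinates are below $s$. This event has probability at least $1-1/n$. Conditioning on it changes the mean of a random variable by at most $\sqrt{2/n}$ times its $L^2$ norm. Therefore, conditioning on $X=s$ changes the means of $p$ and of $\sigma(p)$ by at most $(O(s))^m/\sqrt n$.

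Now average over $s\in I$. By (8) and $m\le b^2$,

$$\mathbb E[X^m\mid X\in I]\le(3b+2m/b)^m\le(5b)^m .$$

So both means change by at most $\kappa$. Finally, hypercontractivity gives $\mathbb Ep^4\le9^m$. Hölder's inequality then gives $\mathbb E\,\sigma(p)=\mathbb E|p|/2\ge3^{-m}/2$. ∎

*Proof of Theorem 1.3.* Take the label $y$ from Lemma 4.2. For an $n\times d$ matrix $P$ with orthonormal rows, let $\mathcal D_P$ be the distribution in which $y$ is generated from $\xi=Px$. Let $\mathcal D_0$ have the same marginals, with $x$ and $y$ independent. Write $R_P=d\mathcal D_P/d\mathcal D_0-1$. In $L^2(\mathcal D_0)$ we have $\|R_P\|^2\le J+1\le k$.

For $d\ge k^C$, there is a family of at least $2^{d^{1/4}}$ such matrices with $\|PQ^\top\|_{\rm op}\le d^{-1/3}$ for distinct members. Indeed, for independent random choices, an entry of $PQ^\top$ exceeds $d^{-1/3}/n$ in absolute value with probability at most $2\exp(-d^{1/3}/(2n^2))$, and a union bound applies.

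By Lemma 4.2, $R_P(\cdot,y)$ has no Hermite components of degree at most $m$. The correlation between the degree-$j$ components of $R_P$ and $R_Q$ is given by the operator $(PQ^\top)^{\otimes j}$. With $\tau=d^{-m/6}$, we get

$$|\langle R_P,R_Q\rangle|\le k\,d^{-(m+1)/3}\le\tau^2/2 .$$

Suppose that a query $q$ has $\langle q,R_P\rangle>\tau$ for $s$ members of the family. Summing over them gives

$$(s\tau)^2\le\Big\|\sum R_P\Big\|^2\le sk+s^2\tau^2/2,$$

so $s\le2k/\tau^2$. The same holds for $-q$. Thus $\mathbb E_{\mathcal D_0}q$ is a valid answer for all but $4k/\tau^2$ members.

Fix the randomness of an algorithm that makes at most $2^{d^{1/5}}$ queries, and answer every query according to $\mathcal D_0$. Clip its output $h$ to $[0,2b]$, which cannot increase the loss. Treat $(y-h(x))^2/(4b^2)$ as one more query. Under $\mathcal D_0$, every predictor has loss at least $\mathrm{Var}\,y$. For more than two thirds of the family, all these answers are valid, and then

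$$L_{\mathcal D_P}(h)\ge\mathrm{Var}\,y-4b^2\tau\ge\tfrac12\mathrm{Var}\,y .$$

Averaging over the algorithm's randomness, there is a member $P$ for which this happens with probability more than $2/3$.

Finally, divide the labels by $k$. Then $f_{\rm sum}/k\in\mathcal S_k$ and $f_{\max}/k\in\mathcal M_k$ with $W=1$. By Lemma 4.2 and (9), for large $C$ we have $\alpha\cdot\mathrm{OPT}\le\frac18\mathrm{Var}(y/k)$. Also $\mathrm{Var}(y/k)=\Omega(1/(k^3\log k))\ge8k^{-4}$. The required loss is therefore at most $\frac14\mathrm{Var}(y/k)$, so the algorithm fails on this instance. ∎

*Proof of Proposition 1.4.* Choose $b$ with $\|\sigma(Z-b)\|^2=100\varepsilon$. Mills' ratio gives $p:=\mathbb P(Z\ge b)=\Theta(\varepsilon\log(1/\varepsilon))$.

Take $2^{\Omega(d)}$ unit vectors $v$ with pairwise inner products at most $1/2$ in absolute value, and put $f_v=\sigma(\langle v,x\rangle-b)$. For distinct $v,v'$, the Hermite expansion gives

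$$\mathbb E[f_vf_{v'}]\le(\mathbb Ef_v)^2+\tfrac12\mathrm{Var}f_v\le(p+\tfrac12)\cdot100\varepsilon .$$

Hence $\|f_v-f_{v'}\|\ge8\sqrt\varepsilon$.

Choose $v$ uniformly, and let $y$ be $f_v(x)$ rounded down to a multiple of $\Delta=\sqrt{\varepsilon/(\alpha p)}$. Then $\mathrm{OPT}\le L(f_v)\le\varepsilon/\alpha$. A successful hypothesis is within $(1+\sqrt2)\sqrt\varepsilon$ of $f_v$, so it determines $v$.

The label is zero outside an event of probability $p$. On that event, the nonnegative integer $y/\Delta$ has conditional mean at most $10\sqrt\alpha$. Thus $y$ has entropy $O(p\log(\alpha/p))$. Since $x$ is independent of $v$, each sample carries at most this much information about $v$. Fano's inequality shows that $\Omega\big(d/(p\log(\alpha/p))\big)$ samples are necessary. ∎
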